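# Schema-Guided Induction with Nondeterministic Schemas

Claude

*Autonomous unpublished manuscript*

## Abstract

Champavère, Gilleron, Lemay and Niehren showed that deterministic tree automata can be identified from polynomial time and data under a deterministic schema that contains the target language. We remove both assumptions on the schema. It may be any nondeterministic tree automaton, and targets and hypotheses need only be correct on valid documents. The result also covers unambiguous targets and monadic queries. Three conditional lower bounds mark its limits.

## 1. Introduction

A wrapper for Web information extraction is applied to the documents of one application, and these usually obey a known schema. A learning algorithm should use this schema and should not need examples that violate it.

Domain knowledge of this kind was added to the RPNI algorithm for words in (Coste et al., 2004). For trees, (Champavère et al., 2007) proved that a deterministic automaton $A$ is identifiable in polynomial time from polynomially many valid examples, provided that the schema $D$ is deterministic and $L(A)\subseteq L(D)$. Later work on queries and pruning also uses deterministic schemas (Champavère et al., 2008; Niehren et al., 2013). Active learners of minimal separating automata allow more general domains, but rely on constraint solvers. The query bound in the recent work of (Laumen et al., 2026) is exponential.

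Both assumptions are costly. Unions of schemas and the competing element types of Relax NG give nondeterministic automata, whose determinization can be exponential. Inclusion forces the target to validate the document as well as classify it. Learning the product $A\times D$ as an arbitrary nondeterministic automaton is no remedy, since that class is not polynomially identifiable unless P = NP (de la Higuera, 1997).

In this paper, the schema is an arbitrary tree automaton. Our polynomial-time learner returns a deterministic automaton that agrees with the target on all valid trees. For a target with $n$ states it needs $O(n^3|D|+|A|^5)$ valid examples. If $L(A)\subseteq L(D)$, it needs $O(|A|^6)$, whatever the schema. A bound on the number of examples can hide very large examples, so we also bound their size with equal subtrees shared. This size is polynomial except for infinite schemas of polynomial growth.

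The learner first builds one invertible matrix for each state of the schema. This adapts the learning of multiplicity automata (Beimel et al., 2000; Habrard & Oncina, 2006; Marušić & Worrell, 2015) so that only valid trees need labels. Runs are counted modulo 2 as in (Angluin et al., 2020), and the sample forces a prescribed execution as in (Goldman & Mathias, 1996). The matrices determine the target language. To obtain a deterministic automaton, the learner then decodes candidates from the sample, using the codes of (Parvaresh & Vardy, 2005), and checks them against the matrices.

Under standard assumptions, we further show that the output cannot also be included in the schema, that the exponent of $|D|$ in the number of examples is optimal, and that the exception for polynomial growth is necessary. We end with an application to partially annotated documents.

## 2. Schema-Guided Language Induction

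We fix a signature $\Sigma$ with one binary symbol $@$ and finitely many constants. A *tree automaton* $A$ has states, final states, and rules $a\to q$ and $q_1@q_2\to q$. Its size $|A|$ counts states and rules. It is *deterministic* if no two rules share a left-hand side, and *unambiguous* if no tree has two accepting runs. Deterministic automata are unambiguous. Unambiguity is decidable in polynomial time: no state $(p,p')$ with $p\ne p'$ may occur in an accepting run of $A\times A$.

A *schema* is any tree automaton $D$. We assume without loss of generality that $L(D)\ne\emptyset$ and that every state occurs in an accepting run. Trees of $L(D)$ are *valid*. The schema is *thin* if $L(D)$ is infinite but its number of trees of height at most $h$ is polynomially bounded in $h$. A schema that lets some element take any sequence of children of two kinds, as HTML does, is not thin. We write $U$ for the one-state schema of all trees.

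A *context* $c$ is a tree with one hole $\Box$, and $c[t]$ fills the hole with $t$. For a state $q$ of a schema, $T_q$ is the set of trees with a run ending in $q$. The set $C_q$ contains the contexts that have an accepting run with $q$ at the hole.

A *sample* $S$ consists of disjoint finite sets $S^+$ and $S^-$ of valid trees. It is *consistent* with $A$ if $A$ accepts all of $S^+$ and rejects all of $S^-$. We write $\#S$ for its number of trees, and $\|X\|$ for the number of distinct subtrees of a tree or set of trees $X$. Algorithms store trees as directed acyclic graphs with equal subtrees shared.

We order trees by height first. Constants have a fixed order, and other trees of equal height are compared recursively by left child, then right child. Comparison takes polynomial time on the shared representation. The order is *monotone*: replacing a subtree by a smaller one gives a smaller tree. Contexts are ordered by treating $\Box$ as a constant.

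### 2.1. Agreement Test

A *linear automaton* $W$ over a schema $G$ assigns:

- a space $\mathbb F_2^{d_q}$ to each state $q$;
- a vector of that space to each rule $a\to q$;
- a bilinear map between the corresponding spaces to each rule $q_1@q_2\to q$;
- a linear form to each final state.

Evaluating bottom-up gives each run of $G$ a vector, and each accepting run a value in $\mathbb F_2$. A linear automaton over $U$ is also one over $D$, by using the same data at all states. We say that $W$ over $D$ *agrees* with a tree automaton $H$ if every accepting run on a tree $t$ has value 1 exactly when $t\in L(H)$.

We use the *saturation* procedure underlying the equivalence test of (Seidl, 1990). Start with no runs. Apply a rule to runs already kept, and keep the result if its vector is outside the span of those kept for the same state. Repeat until nothing can be added. By bilinearity and induction on runs, the vectors kept at $q$ then span the vectors of all runs ending in $q$. At most $\sum_q d_q$ runs are kept, and their trees form a set closed under subtrees.

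**Proposition 1** *Let $W$ be a linear automaton over $D$ with dimensions at most $d$, and let $H$ be unambiguous. Agreement is decidable in polynomial time. If it fails, it fails on a tree $t$ with $\|t\|\le(d+|H|)|D|$.*

*Proof.* Append to the vector of a run on $t$ the numbers, modulo 2, of runs of $H$ on $t$ ending in each state. These longer vectors are again computed bilinearly. Since $H$ is unambiguous, disagreement is a linear form in them. It therefore suffices to test the accepting runs kept by saturation. ∎

### 2.2. Schema-Guided Tables

Fix a schema $D$ and an unambiguous target $A$ with $n\ge1$ states. Let $f$ be the characteristic function of $L(A)\cap L(D)$, with values in $\mathbb F_2$. Let $G$ be either $D$ or $U$. For each state $q$ of $G$, define

$$M_q=\big(f(c[t])\big)_{t\in T_q,\;c\in C_q}.$$

Its rank $r_q$ is finite because $L(A)\cap L(D)$ is regular. Put $R=\sum_q r_q$.

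**Proposition 2** *If $G=D$, or if $L(A)\subseteq L(D)$, then $r_q\le n$ for all $q$.*

*Proof.* In both cases $f(c[t])$ equals the number of accepting runs of $A$ on $c[t]$. This is a sum over the states $p$ of $A$. Each term is the number of runs on $t$ ending in $p$, times the number of accepting runs on $c$ with $p$ at the hole. So $M_q$ is a sum of $n$ matrices of rank at most one. ∎

Write $[t]_q$ for the row of $t$ in $M_q$, and consider a rule $q_1@q_2\to p$. If $[t_1]_{q_1}=\sum_i\alpha_i[x_i]_{q_1}$ and $[t_2]_{q_2}=\sum_j\beta_j[y_j]_{q_2}$, then

$$[t_1@t_2]_p=\sum_{i,j}\alpha_i\beta_j\,[x_i@y_j]_p.\tag{1}$$

Indeed, for $c\in C_p$, evaluate the first relation at $c[\Box@t_2]$ and the second at each $c[x_i@\Box]$.

A *table* gives each state $q$ lists $B_q\subseteq T_q$ and $E_q\subseteq C_q$ such that the submatrix $M_q[B_q,E_q]$ is invertible. Empty lists are allowed. An *extension* is a triple $(q,t,c)$ with $t\in T_q$ such that adding row $t$ and column $c$ keeps this submatrix invertible. We require $c$ to have one of the following forms:

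- $\Box$, where $q$ is final;
- $e[\Box@s]$, for a rule $q@q'\to p$, with $e\in E_p$ and $s\in T_{q'}$;
- $e[s@\Box]$, for a rule $q'@q\to p$, with $e\in E_p$ and $s\in T_{q'}$.

Its *weight* is $\|t\|$ in the first case and $\|\{t,s\}\|$ otherwise. Extensions are ordered by weight, then lexicographically. A table is *full* if $|B_q|=r_q$ for all $q$.

**Proposition 3** *A table that is not full has an extension of weight at most $R$.*

*Proof.* By (1), saturation applies to the rows $[t]_q$. It gives sets $X_q\subseteq T_q$ whose rows span the row space of $M_q$, with $\|\bigcup_qX_q\|\le R$. Let $V_q$ be the span of the columns indexed by $E_q$. Suppose that no extension has weight at most $R$. We show that all columns of $M_q$ lie in $V_q$, so that the table is full.

First let $c$ have one of the three forms, with $s\in X_{q'}$ in the last two. Subtract from column $c$ the unique element of $V_q$ that equals it on $B_q$. If the difference were nonzero at some $t\in X_q$, then $(q,t,c)$ would be an extension of weight at most $R$. The difference thus vanishes on $X_q$, and hence everywhere.

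For general $c\in C_q$, use induction on the depth of the hole, simultaneously for all states. Depth zero has just been treated. Otherwise, up to symmetry, $c=d[\Box@s]$ for a rule $q@q'\to p$, with $d\in C_p$ and $s\in T_{q'}$. By induction, column $d$ is a combination of the columns $e\in E_p$, with coefficients $\beta_e$. Write $[s]_{q'}=\sum_{x\in X_{q'}}\gamma_x[x]_{q'}$. For every $t\in T_q$,

$$f(d[t@s])=\sum_e\beta_e f(e[t@s])=\sum_{e,x}\beta_e\gamma_x f(e[t@x]).$$

So column $c$ is a combination of the columns $e[\Box@x]$, which lie in $V_q$. ∎

Every table defines a linear automaton over $G$. Put $v_q(t)=(f(e[t]))_{e\in E_q}$. The vectors $v_q(b)$ with $b\in B_q$ form a basis of $\mathbb F_2^{E_q}$, so we can define maps on them.

- A rule $a\to q$ receives $v_q(a)$.
- A rule $q_1@q_2\to p$ maps $(v_{q_1}(b_1),v_{q_2}(b_2))$ to $v_p(b_1@b_2)$.
- A final state $q$ maps $v_q(b)$ to $f(b)$.

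If the table is full, the rows of $B_q$ span all rows of $M_q$. By (1) and induction, every run on $t$ ending in $q$ then has vector $v_q(t)$. If $q$ is final, its value is $f(t)$, because $\Box\in C_q$. Hence the automaton of a full table agrees with $A$.

The learner does not know $f$, so it uses only *visible* extensions. These are the extensions for which $t$ and $s$ (if present) are subtrees of positive examples, and every entry of the enlarged submatrix concerns a tree that is in $S$ or invalid. All these entries are known.

The procedure $\mathtt{table}(G,\rho)$ starts with the empty table. For at most $\rho$ steps, it applies the least visible extension of weight at most $\rho$, stopping if there is none. It returns the linear automaton of the resulting table, reading unknown values of $f$ as 0. We allow $\rho=\infty$.

**Proposition 4** *The procedure runs in time polynomial in $\|S\|+|D|$. Let $R'=\min(\rho,R)$ and $r=\min(\rho,\max_q r_q)$. There are a linear automaton $W_{G,\rho}$ and a sample $S_{G,\rho}$ consistent with $A$ such that:*

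1. *every sample containing $S_{G,\rho}$ and consistent with $A$ yields $W_{G,\rho}$;*
2. *$S_{G,\rho}$ has $O(r^3|G|)$ trees, each with $O(R'^2)$ distinct subtrees;*
3. *if $\rho\ge R$, then $W_{G,\rho}$ agrees with $A$.*

*Proof.* The trees of $B_q$ are distinct subtrees of $S^+$, so there are at most $|G|\,\|S\|$ steps. Each context is a path of at most this length with subtrees of $S^+$ attached. Each step thus examines polynomially many candidates of polynomial size.

Now consider the ideal execution, which knows $f$ and treats all extensions as visible. Let $W_{G,\rho}$ be its output. It makes at most $R'$ steps. By Proposition 3, each step has weight at most $R'$, and the final table is full if $\rho\ge R$. This proves (3).

Let $S_{G,\rho}$ contain, correctly labeled, the valid trees among the $e[b]$, $e[a]$, $e[b_1@b_2]$ and $b$ used in the final table and its automaton. Since $|B_q|=|E_q|\le r$, there are $O(r^3|G|)$ of them. Each context has at most $R'$ side trees, each with at most $R'$ distinct subtrees. This proves (2).

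For (1), suppose that the real and ideal executions have reached the same table. All entries needed for the next ideal extension are known. Its new row and column are nonzero, so $t$ and $s$ occur in positive examples. It is therefore visible. Every visible extension is an extension, so both executions make the same choice, and they stop together. All values needed for the output are known as well. ∎

### 2.3. Coding by Valid Trees

By Propositions 2 and 4, $\mathtt{table}(D,\infty)$ identifies the target language from a sample of polynomial size, for every schema and without coded information. Its output is a linear automaton. Obtaining a deterministic one needs further help from the sample, as Section 3 will show.

This help must use valid trees only, and it must survive the addition of other examples. Let $u_1<u_2<\cdots$ be the valid trees. The proof of the second claim below adapts the usual growth dichotomy for word languages (see Gawrychowski et al., 2010).

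**Proposition 5** *The first $N$ valid trees, or all of them if there are fewer, can be computed in time polynomial in $N+|D|$. If $D$ is not thin, then $\|u_i\|=O(|D|^3\log^2(2i))$.*

*Proof.* Let $D$ have $d$ states. Suppose that $t_1@t_2$ is among the $N$ least trees of $T_p$, through a rule $q_1@q_2\to p$. By monotonicity, each $t_j$ is among the $N$ least trees of $T_{q_j}$. These trees, over all states, thus form a set closed under subtrees, and have height below $Nd$. We compute them in $Nd$ rounds. Each round applies all rules to the trees kept so far and keeps the $N$ least for each state. The first $N$ valid trees are among those kept for final states.

Fix an accepting run on $u_i$. Call a node *free* if its subtree is not the least tree of its state. The other nodes carry at most $d$ distinct subtrees. Suppose that $k$ free nodes have no free proper descendant. Replacing any subset of their subtrees by least trees gives $2^k$ distinct valid trees, none greater than $u_i$. Thus $k\le\log_2 i$. Every free node lies on a path from the root to one of these $k$ nodes, so

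$$\|u_i\|\le d+(\operatorname{height}(u_i)+1)\log_2 i.$$

It remains to bound the height. If $L(D)$ is finite, it is below $d$. Suppose that $L(D)$ is infinite. A *loop* at $q$ is a context with a run from $q$ at the hole to $q$ at the root. Its length is the depth of the hole.

Assume that no state has two loops of equal length. Let $g_k(h)$ count the trees of height at most $h$ that have a run using at most $k$ states. Cutting at a lowest occurrence of the root state gives a loop, a rule, and at most two runs that avoid this state. Hence $g_0(h)=0$ and

$$g_k(h)\le(h+1)\,|D|\,(1+g_{k-1}(h))^2.$$

This makes $D$ thin.

So some state $q$ has two loops of equal length. View them as sequences of steps $\Box@s$ or $s@\Box$, and mark a position where they differ. On either side of the mark, remove the segments between repeated pairs of states from both loops. Their common length becomes $O(d^2)$. Replace each side tree by the least or second least tree of its state, keeping the marked steps different. All side trees now have height below $2d$.

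Applying one loop $2d$ times to the least tree of $T_q$ gives a tree $t$ of height at least $2d$ and in $O(d^3)$. The $2^j$ compositions of $j$ loops give distinct trees when applied to $t$, since their steps can be recovered by always descending to the higher child. Put these trees in a fixed context of $C_q$ of height at most $2d$. Taking $j=\lceil\log_2 i\rceil$ yields $\operatorname{height}(u_i)=O(d^3+d^2\log i)$. ∎

The next proposition is the interpolation argument of (Guruswami et al., 2009) for Parvaresh–Vardy codes. We use several scales at once, since the size of the final sample is not known in advance.

**Proposition 6** *Let $\ell\ge2$ be a power of two. Each $w\in\{0,1\}^\ell$ can be assigned a set $Z(w)\subseteq\{1,\dots,\ell^{3\ell}\}$ of at most $\ell^4$ integers with the following property. Given $\ell$, an integer $K\ge\ell$, and a set $Y\subseteq\{1,\dots,K^6\}$ of at most $K$ integers, one can compute in time polynomial in $K$ a list containing every $w$ such that $Z(w)\cap\{1,\dots,K^6\}\subseteq Y$.*

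*Proof.* Over finite fields of characteristic 2, irreducible polynomials can be constructed (Shoup, 1990) and roots can be found (Berlekamp, 1970) deterministically, in time polynomial in the degree and the logarithm of the field size.

Construct the field $\mathbb F$ with $\ell^3$ elements and an irreducible $P\in\mathbb F[X]$ of degree $\ell$. Read $w$ as a polynomial of degree below $\ell$, and put $w_i=w^{\ell^i}\bmod P$. For each $1\le m\le\ell$, number the points of $\mathbb F^m$ lexicographically from 1. Let $Z(w)$ contain the numbers of the points

$$(w_0(y),\dots,w_{m-1}(y)),\qquad y\in\mathbb F,\quad 1\le m\le\ell.$$

If $K\ge2^\ell$, list all words. Otherwise take the least $m$ with $\ell^m>K$. Then $m\le\ell$ and $\ell^m\le K^2$, so $|\mathbb F^m|\le K^6$. There are $\ell^m>|Y|$ monomials in $m$ variables with all exponents below $\ell$. Linear algebra gives a nonzero combination $\Phi$ of them that vanishes at all points of $\mathbb F^m$ numbered in $Y$.

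If $w$ satisfies the condition, then $\Phi(w_0,\dots,w_{m-1})$ vanishes on $\mathbb F$. Its degree is at most $m(\ell-1)^2<\ell^3$, so it is zero. Thus, in the field $\mathbb F[X]/(P)$, the element $w$ is a root of

$$\Phi\big(z,z^\ell,\dots,z^{\ell^{m-1}}\big).$$

This polynomial is nonzero, since distinct monomials give distinct powers of $z$. Its degree is below $K^2$. List those of its roots that have coefficients in $\{0,1\}$. ∎

### 2.4. Learning Modulo a Schema

**Definition 1** A *learner* for a class $\mathcal A$ receives a schema $D$ and a sample $S$, and returns some $H\in\mathcal A$ with which $S$ is consistent. A sample $S_A$ consistent with $A$ is *characteristic for $A$ modulo $D$* if every sample that contains $S_A$ and is consistent with $A$ gives

$$L(H)\cap L(D)=L(A)\cap L(D).$$

We call the model of (Champavère et al., 2007) *strict*. It considers only targets with $L(A)\subseteq L(D)$ and requires $L(H)\subseteq L(D)$ on every input. Time must be polynomial in $|D|$ and the number of nodes of $S$, and $\#S_A$ must be polynomial in $|A|$.

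**Theorem 1** *Let $\mathcal A$ be the class of deterministic tree automata, or that of unambiguous tree automata. There is a deterministic learner for $\mathcal A$ that accepts arbitrary schemas and runs in time polynomial in $\|S\|+|D|$. For every $D$, each $A\in\mathcal A$ with $n$ states has a characteristic sample modulo $D$ such that:*

*(a) $\#S_A=O(n^3|D|+|A|^5)$;*

*(b) $\#S_A=O(|A|^6)$ if $L(A)\subseteq L(D)$;*

*(c) $\|S_A\|$ is polynomial in $|A|+|D|$ if $D$ is not thin.*

*Proof.* Encode automata by listing their states and rules in binary, with padding. Then $A$ has a code $w$ whose length $\ell=O(|A|\log(|A|+1))$ is a power of two. A finite set of trees is recognized by a deterministic automaton whose states are its subtrees.

With $\rho=\lfloor|D|^{1/3}\rfloor$ and $K=\#S+1$, the learner proceeds as follows.

1. Compute $W=\mathtt{table}(U,\rho)$. If it misclassifies a tree of $S$, replace it by $\mathtt{table}(D,\infty)$.
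2. Compute the first $K^6$ valid trees. If there are fewer, evaluate $W$ on one accepting run for each. Let $H$ recognize the finite set of those with value 1, and go to step 4.
3. Put $Y=\{i\le K^6\mid u_i\in S\}$. Apply Proposition 6 for every power of two between 2 and $K$. Let $H$ be the first decoded automaton of $\mathcal A$ that agrees with $W$.
4. Return $H$ if it exists and $S$ is consistent with it. Otherwise return the automaton for $S^+$.

Propositions 1, 4, 5 and 6 give polynomial time. In step 2 it suffices to keep one vector for each pair of a subtree and a state. Step 4 ensures consistency.

The sample $S_A$ has three parts, all labeled according to $A$:

- the sample $S_{U,\rho}$;
- only if $W_{U,\rho}$ does not agree with $A$, a valid tree witnessing this as in Proposition 1, together with $S_{D,\infty}$;
- the trees $u_i$ that exist for $i\in Z(w)\cup\{1,\dots,\ell\}$.

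Let $S\supseteq S_A$ be consistent with $A$. Step 1 first obtains $W_{U,\rho}$, whose value depends only on the tree. If it agrees with $A$, it is kept. Otherwise the witness rejects it, and the learner obtains $W_{D,\infty}$. In both cases $W$ agrees with $A$.

If step 2 finds fewer than $K^6$ trees, its automaton is therefore correct. Otherwise there are more than $\#S$ valid trees. Since $S$ contains all existing trees among $u_1,\dots,u_\ell$, this forces $\ell\le\#S$. Step 3 then decodes $A$, so some candidate passes the test. Any candidate that passes agrees with $W$, and hence equals $A$ on valid trees. Step 4 returns it.

The three parts have $O(|D|)$, $O(n^3|D|)$ and $O(\ell^4)$ trees, by Propositions 2, 4 and 6. This proves (a).

Suppose that $L(A)\subseteq L(D)$. If $n\le\rho$, Propositions 2 and 4 show that the first part has $O(n^3)$ trees and the second is empty. If $n>\rho$, then $|D|<n^3$, and (a) gives $O(|A|^6)$. This proves (b).

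The first two parts have polynomial size for every schema. If $D$ is not thin, so does the third, by Proposition 5 and $\log i\le3\ell\log\ell$. This proves (c). ∎

For every schema, the product $H\times D$ recognizes exactly the target's valid trees. Theorem 1 also contains the identification theorem of (Champavère et al., 2007).

**Corollary 1** *Deterministic tree automata and unambiguous tree automata are each identifiable in the strict model with respect to unambiguous schemas.*

*Proof.* In step 3, also require $L(H)\subseteq L(D)$. The target passes this test, and the other possible outputs accept only valid trees. To perform the test, view the unambiguous automaton $H\times D$ as a linear automaton over $U$ that counts runs modulo 2. Compare it with $H$ by Proposition 1, using $U$ as the schema. ∎

## 3. Limits of Schema Guidance

In this section $\Sigma$ contains constants 0 and 1. We identify a word $a_1\cdots a_k$ with the tree $(\cdots(a_1@a_2)\cdots)@a_k$. We first show why hypotheses must be read modulo the schema.

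**Proposition 7** *If deterministic tree automata are identifiable in the strict model with respect to arbitrary schemas, then NP = coNP.*

*Proof.* Given a satisfiable formula in disjunctive normal form with $k$ variables, construct a schema $D$ for its satisfying assignments by guessing a term. Let the deterministic automaton $A$ recognize $\{0,1\}^k$. If the formula is a tautology, some sample of polynomially many words of length $k$ makes the learner return an automaton equivalent to $A$. Conversely, any such sample proves $L(A)\subseteq L(D)$, because outputs are included in the schema. Equivalence of deterministic automata is decidable in polynomial time, so tautology is in NP. ∎

Next, the exponent of $|D|$ in Theorem 1(a) is optimal. We assume pseudorandom functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$ computed by circuits of bounded fan-in and depth $O(\log\lambda)$. They exist under the decisional Diffie–Hellman assumption (Naor & Reingold, 2004). Simulating circuits by automata on repeated inputs follows (Pitt & Warmuth, 1990; Kearns & Valiant, 1994).

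**Proposition 8** *Under this assumption, no polynomial-time learner has characteristic samples modulo $D$ of cardinality at most $p(|A|)\,|D|^{1-\varepsilon}$, for a polynomial $p$ and $\varepsilon>0$. This holds even for deterministic $A$ and $D$, with arbitrary tree automata as outputs.*

*Proof.* Such circuits have width-5 branching programs of some polynomial length $J$, reading one variable per instruction (Barrington, 1989). A deterministic automaton $A_\kappa$ of size $O(J\lambda)$ can thus compute $F_\kappa(x)$ on the word $x^J$, executing one instruction per copy of $x$.

Let $X$ contain the first $N$ words of length $\lambda$. The language $\{x^J\mid x\in X\}$ has a deterministic schema $D$ of size $O(NJ\lambda)$. For a sufficiently large polynomial $N=N(\lambda)$, the assumed characteristic sample has at most $N/4$ trees.

Choose $x\in X$ uniformly. Query the function on $X\setminus\{x\}$, run the learner on the resulting sample, and evaluate its output on $x^J$. For $F_\kappa$, this predicts the missing value with probability at least $3/4$. For a random function the probability is $1/2$. This contradicts pseudorandomness. ∎

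Finally, thin schemas must be excluded from Theorem 1(c).

**Proposition 9** *Unless P = NP, no polynomial-time learner for deterministic automata has characteristic samples modulo all thin schemas with $\|S_A\|$ polynomial in $|A|+|D|$.*

*Proof.* An instance of Label Cover is a bipartite graph with a map $\pi_e:[k]\to[k]$ for each edge $e=(u,v)$. A labeling $\lambda$ satisfies $e$ if $\pi_e(\lambda(u))=\lambda(v)$. For each $\delta>0$ there is a constant $k$ for which it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies less than a fraction $\delta$ of the edges (Arora et al., 1998; Raz, 1998). Our use of complementary label sets follows (Lund & Yannakakis, 1994).

*Construction.* Let $N$ count the vertices and edges. Assume that there are no isolated vertices and that $N$ is large in terms of $k$. Take the least $m$ with $m^m\ge N$. Then $m^{2m}\le N^3$, and we can choose distinct primes $p_{i,a}\in[m,m^2]$ for $i\in[m]$ and $a\in[k]$. For $B\subseteq[k]$, let $X_i(B)$ contain the natural numbers congruent to 1 modulo $p_{i,a}$ for $a\in B$, and to 0 for $a\notin B$.

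Name the vertices and the triples $z=(e,i,B)$ by distinct binary words of a common length, at least 2 and in $O(\log N)$. For $e=(u,v)$, consider the trees

$$\big(z@(u0^x)\big)@(v0^y).$$

Such a tree is *positive* if $x,y\in X_i(\emptyset)$. It is *negative* if $x\in X_i(\pi_e^{-1}(B))$ and $y\in X_i([k]\setminus B)$. No tree is both, since these two label sets cannot both be empty.

Guessing $z$ and counting modulo $\prod_a p_{i,a}\le m^{2k}$ gives automata $D^+$ and $D^-$ for the two kinds of trees. Their union $D$ is thin and has size at most $N^2$. A *separator* is a deterministic automaton that accepts all positive trees and rejects all negative ones.

*A satisfying labeling gives a separator of size at most $N^5$.* After the name of each vertex $v$, count zeros modulo $\prod_i p_{i,\lambda(v)}\le N^3$. Accept if $p_{i,\lambda(u)}$ divides $x$ and $p_{i,\lambda(v)}$ divides $y$. Positive trees pass. A negative tree fails the first test if $\lambda(v)\in B$, and the second otherwise.

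*A separator with fewer than $N^r$ states gives a labeling satisfying a fraction at least $1/r^2$ of the edges.* Add a sink state. The states reached on $v0^x$ are eventually periodic in $x$, with a period $\theta_v\le N^r\le m^{mr}$. Put $\Lambda_i(v)=\{a\mid p_{i,a}\text{ divides }\theta_v\}$. As all the primes are at least $m$, we have $\sum_i|\Lambda_i(v)|\le rm$.

For every $i$ and every edge $e=(u,v)$, the set $\pi_e(\Lambda_i(u))$ meets $\Lambda_i(v)$. Otherwise take $B=\Lambda_i(v)$. By the Chinese remainder theorem, $X_i(\pi_e^{-1}(B))$ contains arbitrarily large multiples of $\theta_u$, and $X_i([k]\setminus B)$ contains arbitrarily large multiples of $\theta_v$. The set $X_i(\emptyset)$ contains arbitrarily large multiples of both. The separator would then confuse a negative tree with a positive one.

Choose $i$ uniformly, then each $\lambda(v)$ independently and uniformly from $\Lambda_i(v)$. For an edge $(u,v)$, put $\sigma_i=(|\Lambda_i(u)|+|\Lambda_i(v)|)/2$. The edge is satisfied with probability at least $\mathbb E_i[\sigma_i^{-2}]$. Since $\mathbb E_i[\sigma_i]\le r$, convexity bounds this below by $1/r^2$.

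*Reduction.* Suppose that the learner exists. For satisfiable instances, a characteristic sample of the separator above has size at most $N^c$, with $c$ independent of $k$. All its trees have $x,y\le N^c$. Run the learner on all positive and negative trees within these bounds. It returns an automaton with fewer than $N^r$ states, with $r$ also independent of $k$. Products with $D^+$ and $D^-$ decide in polynomial time whether this is a separator. The answer is yes for satisfiable instances. Choosing $\delta=1/r^2$, it is no for the other instances. ∎

The same reduction explains the coded part of our samples. Even given automata for the target's valid trees and for all other valid trees, one cannot compute a deterministic hypothesis in time polynomial in their sizes and $|A|$, unless P = NP.

## 4. Schema-Guided Query Induction

Under the Curried encoding, the nodes of an XML tree become the leaves of a binary tree. A *node selecting tree transducer* (NSTT) recognizes trees whose leaves carry Booleans, with at most one accepted annotation per tree (Carme et al., 2007). Its query selects the leaves annotated true. A partial annotation declares some nodes selected and some unselected.

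**Corollary 2** *For arbitrary schemas $D$, the query of a deterministic NSTT $A$ with $n$ states is identifiable on $L(D)$ in polynomial time from partial annotations of valid documents. A characteristic sample needs $O(n^3|D|+|A|^5)$ annotated nodes. The hypothesis is an unambiguous automaton on trees with one marked node.*

*Proof.* Write $t^\nu$ for $t$ with the leaf $\nu$ marked. Adding a bit to each state of $D$, to record whether the mark has been seen, gives a schema of size $O(|D|)$ for the trees $t^\nu$ with $t\in L(D)$.

Add the same bit to $A$, let it guess the Boolean annotation, and require true at the marked leaf. The resulting automaton has $2n$ states and size $O(|A|)$. It accepts $t^\nu$ exactly when $\nu$ is selected. It is unambiguous, since the accepted annotation and its run are unique. Each annotated node is an example for this automaton, so Theorem 1 applies. ∎

Every automaton on marked trees defines a query, so neither a functionality test nor a pruning function is needed.

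## 5. Conclusion

Schema-guided identification requires neither a deterministic schema nor a target that validates its input. Modulo an arbitrary regular schema, deterministic and unambiguous automata are identifiable in polynomial time from a number of examples linear in the schema size. Under the original inclusion assumption, this number is independent of the schema.

The polynomials have high degree, and we claim no speed advantage over RPNI for deterministic schemas. For practical use, the table procedure is the natural part to test, since it needs no coded examples. It remains open which dependence on the target size is optimal.
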